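# Limits of the duality approach to bang-bang controls in problems with semilinear state equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider strict bang-bang extremals of free-endpoint problems with semilinear dynamics, with multiple switches allowed. Optimality is to be certified by solutions of the Hamilton–Jacobi inequality that are smooth in the state but may depend on time in an arbitrary, even discontinuous, way. We show that an exact certificate, uniformly twice differentiable in the state, can exist only if the switching-time Hessian stays positive semidefinite after its diagonal slope terms are deleted. If it stays positive definite, a quadratic certificate exists.

We then study the local duality gap for polynomials of degree $d$ in the state. Suppose that the full Hessian is positive definite and that a controllability condition and a rank condition hold. Apart from semidefinite borderline cases, the gap is zero, of exact order $d^{-4}$, or of exact order $d^{-2}$. Two explicit quadratic forms decide which, and all three cases occur.

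**Keywords:** bang-bang control, multiple switches, duality gap, Riccati approach, Hamilton–Jacobi inequality, lower bounds.

## 1. Introduction

The optimality of a bang-bang control can be tested in two ways. The first uses the Hessian $\Omega$ of the cost with respect to the switching times; see Milyutin and Osmolovskii (1998), Agrachev, Stefani and Zezza (2002), and Osmolovskii and Lempio (2002). Multiple or double switches are treated by Sarychev (1997), Felgenhauer, Poggiolini and Stefani (2009), and Poggiolini and Spadini (2010).

The second way is the duality approach of Klötzler (1979) and Maurer and Pickenhain (1995). Felgenhauer (2005) adapted it to semilinear systems by using test functions that are quadratic in the state and jump at fixed times. She obtained Riccati conditions valid for multiple switches. Her Remark 6.1 leaves open how, for such switches, they compare with the conditions of the first kind.

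We ask how far this approach can be improved by other jump conditions or by a higher degree in the state. Smooth test functions approximate the optimal value under general hypotheses (Vinter, 1993), and polynomial ones underlie the method of Lasserre et al. (2008). Korda, Henrion and Jones (2017) and Schlosser, Tacchi and Lazarev (2024) give upper error bounds for that method, which also account for sum-of-squares representations. Our main results are lower bounds. They require no regularity in time, so no choice of jumps or of a time grid can avoid them.

Section 2 introduces two truncations $\Omega_0\le\Omega_1$ of $\Omega$. Section 3 contains the main tool: the shift of a switch is divided into many pulses on different time scales, which makes its slope term disappear. In Section 4 we deduce that $\Omega_0$, and not $\Omega$, governs the Riccati approach for every multiplicity. Section 5 proves, under controllability, the lower bound $cd^{-4}$ if $\Omega_0$ takes a negative value, and $cd^{-2}$ if $\Omega_1$ does. Sections 6 and 7 give the upper bounds $Cd^{-4}$ (for $\Omega_1\succ0$, under a rank condition) and $Cd^{-2}$ (for $\Omega\succ0$). Section 8 contains the classification and examples.

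We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm, and $z_\pm=\max\{\pm z,0\}$. The symbols $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness. Positive constants $c,C$ may change from line to line and never depend on the degree. The relation $\asymp$ means equality up to such factors.

## 2. The problem. Three quadratic forms

Let $f,B,k$ be of class $C^3$, and consider, for $x(t)\in\mathbb R^n$,

$$
\text{(P)}\qquad \min k(x(1)),\qquad \dot x=f(t,x)+B(t)u,\quad x(0)=\bar x,\quad |u_i|\le1\quad(i=1,\dots,m).
$$

Let $(x^0,u^0)$ be an extremal. Thus $u_i^0=-\operatorname{sign}\sigma_i$, where $\sigma=B^T\psi$ and

$$
\dot\psi=-\nabla_xf(t,x^0)^T\psi,\qquad \psi(1)=\nabla k(x^0(1)).
$$

The following assumption is in force throughout.

**ASSUMPTION 2.1** (strict bang-bang property) *Each $\sigma_i$ has finitely many zeros. They lie in $(0,1)$, and $\dot\sigma_i\ne0$ at each of them.*

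A *switch* $\alpha$ consists of an index $i=i(\alpha)$ and a zero $\tau_\alpha$ of $\sigma_i$. Its control jump is $[u]_\alpha=-2\operatorname{sign}\dot\sigma_i(\tau_\alpha)$. There are $L\ge1$ switches. The distinct values of $\tau_\alpha$ are the *instants* $t_1<\dots<t_l$. Several switches may share an instant.

Let $\dot\Psi=\nabla_xf(t,x^0)\Psi$, $\Psi(0)=I$, and put $y=\Psi^{-1}(x-x^0)$, $v=u-u^0$. This substitution preserves degrees in the state. The dynamics and the cost increment become

$$
\dot y=g(t,y)+D(t)v,\qquad \kappa(y)=p^Ty+\tfrac12y^TKy+O(|y|^3).\tag{1}
$$

Here $g=O(|y|^2)$, the matrix $D=\Psi^{-1}B$ is $C^1$ with columns $D_i$, and $p=\Psi^T\psi$ is constant. We have $\sigma=D^Tp$ and $\sigma_iv_i=|\sigma_i||v_i|$. For $\pi\in\mathbb R^n$ let $W_\pi(t)=\nabla_y^2(\pi^Tg)(t,0)$, and put $W=W_p$.

An *arc* is a solution of (1) on any subinterval, with any initial value and with $u^0+v$ in the control box. It is *admissible* if it starts from $y(0)=0$.

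For $\xi\in\mathbb R^L$ define

$$
b_\alpha=[u]_\alpha D_i(\tau_\alpha),\qquad q_\alpha=2|\dot\sigma_i(\tau_\alpha)|,\qquad \eta_\xi(t)=\sum_{\tau_\alpha\le t}\xi_\alpha b_\alpha .
$$

Then $p^Tb_\alpha=0$. Moving the switch $\alpha$ to $\tau_\alpha-\rho\xi_\alpha$ gives

$$
\int Dv\,dt=\rho\xi_\alpha b_\alpha+O(\rho^2),\qquad \int\sigma^Tv\,dt=\tfrac12\rho^2q_\alpha\xi_\alpha^2+o(\rho^2).\tag{2}
$$

Put $E_0=\{0\}$ and

$$
E_j=\operatorname{span}\{b_\alpha:\tau_\alpha\le t_j\},\qquad \mathcal C_j=E_{j-1}+\operatorname{cone}\{b_\alpha:\tau_\alpha=t_j\}.
$$

We call $t_j$ *two-sided* if $\mathcal C_j=E_j$, and *one-sided* otherwise. The three forms are

$$
\begin{aligned}
\Omega_0(\xi)&=\eta_\xi(1)^TK\eta_\xi(1)+\int_0^1\eta_\xi^TW\eta_\xi\,dt,\\
\Omega_1(\xi)&=\Omega_0(\xi)+\sum_{\tau_\alpha\text{ one-sided}}q_\alpha\xi_\alpha^2,\\
\Omega(\xi)&=\Omega_0(\xi)+\sum_\alpha q_\alpha\xi_\alpha^2 .
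\end{aligned}
$$

The last one is the switching-time Hessian, formula (50) of Felgenhauer (2005).

Two further assumptions are used only where stated.

**ASSUMPTION 2.2** (controllability) *The columns of the matrices $D(t)$, $0<t<t_1$, span $\mathbb R^n$.*

**ASSUMPTION 2.3** (rank condition) *For some $r$, the vectors $b_\alpha$ with $\tau_\alpha\le t_r$ form a basis of $E_l$.*

Under Assumption 2.3 the one-sided instants are exactly $t_1,\dots,t_r$. For simple switches and $n\ge2$, it holds whenever the first $\min\{L,n-1\}$ vectors $b_\alpha$ are independent, because all $b_\alpha$ are orthogonal to $p\neq0$.

## 3. Test functions. Abstract necessary condition

Fix a tube $|y|\le\epsilon$. A *test function* is a real function $S(t,y)$ on the tube such that

- **(D1)** $S(t,y(t))$ is nondecreasing along every arc in the tube;
- **(D2)** $S(1,y)\le\kappa(y)$.

Every admissible arc in the tube then satisfies $\kappa(y(1))\ge S(0,0)$. The *gap* of $S$ is $\Delta(S)=-S(0,0)\ge0$, and $S$ is *exact* if its gap is zero. Define

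$$
\Delta_d=\inf\{\Delta(S): S(t,\cdot)\text{ is a polynomial of degree}\le d\text{ for every }t\}.
$$

Constants show that $\Delta_d$ is finite.

For piecewise smooth $S$, condition (D1) is the Hamilton–Jacobi inequality together with nonnegativity of the jumps. This covers the functions constructed for Theorem 5.1 of Felgenhauer (2005).

It also covers her dual problem (9)–(10). That problem imposes an integral inequality on all curves in the tube and all controls, so the pointwise minimum of the integrand has nonnegative integral. Subtracting a primitive of this minimum gives a test function with at least the same dual value. In contrast, estimates required only after integration along admissible pairs, such as her condition (R1), are outside the scope of our lower bounds.

Conditions (D1) and (D2) imply

$$
\begin{aligned}
S(t,y)&\ge-\Delta(S)&&\text{if an admissible arc in the tube reaches }(t,y),\\
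S(t,y)&\le p^Ty+C|y|^2&&\text{if }|y|\le c.
\end{aligned}\tag{3}
$$

For the second inequality, follow the arc with $v=0$ up to time $1$. The constants do not depend on $S$.

**THEOREM 3.1** *Let $\mathcal J$ be a set of instants. Let $S_\nu$ be test functions and $\rho=\rho_\nu\to0$ positive numbers with $\Delta(S_\nu)=o(\rho^2)$. Suppose that*

$$
S_\nu(t_j-\theta\rho,\ \lambda\rho\eta+\lambda^2\rho^2w_\nu)=\lambda^2S_\nu(t_j-\theta\rho,\ \rho\eta+\rho^2w_\nu)+o(\rho^2)\tag{4}
$$

*for all fixed $t_j\in\mathcal J$, $\theta\in(0,1]$, $\eta\in E_j$, $\lambda\in\mathbb R$, and every bounded sequence $w_\nu\in\mathbb R^n$. Then*

$$
\Omega_0(\xi)+\sum_{\tau_\alpha\notin\mathcal J}q_\alpha\xi_\alpha^2\ge0\qquad\text{for all }\xi.
$$

*Proof.* Call a sequence of points $(s_\nu,y_\nu)$ *good* if $\liminf\rho^{-2}S_\nu(s_\nu,y_\nu)\ge0$. The constant sequence $(0,0)$ is good. Goodness is preserved by forward motion along arcs and by the rescaling in (4).

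Fix $\xi$ and an integer $N\ge1$. Start at $(0,0)$ and move with $v=0$, except near the instants. At an instant outside $\mathcal J$, shift its switches as in (2).

For $t_j\in\mathcal J$, stop at time $t_j-\rho$. For each $\alpha$ with $\tau_\alpha=t_j$ and $\xi_\alpha\ne0$, carry out the following step $N$ times. Write the current time as $t_j-2\theta\rho$ and the current state as $\rho\eta+\rho^2w$, with $\eta\in E_j$ fixed and $w$ bounded in $\nu$. Put $\lambda=N\theta/\xi_\alpha$.

1. Rescale the state to $\lambda\rho\eta+\lambda^2\rho^2w$.
2. Apply $v_i=[u]_\alpha$, with the other components zero, until time $t_j-\theta\rho$. This adds $\theta\rho b_\alpha$ to the state, with an error of at most $C\theta^2\rho^2+o(\rho^2)$. Here $C$ depends only on the Lipschitz constant of $D$.
3. Rescale with the factor $1/\lambda$.

The step preserves goodness and halves the time remaining until $t_j$. It ends at the state

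$$
\rho\Big(\eta+\frac{\xi_\alpha}{N}b_\alpha\Big)+\rho^2w',\qquad |w'-w|\le C\frac{\theta^2}{\lambda^2}+o(1)=C\frac{\xi_\alpha^2}{N^2}+o(1).
$$

The $N$ steps therefore add $\xi_\alpha b_\alpha$ to $\eta$, while they change $w$ by at most $C\xi_\alpha^2/N+o(1)$.

For fixed $N$ all states are $O(\rho)$, so they lie in the tube. Outside $O(\rho)$-neighbourhoods of the instants, the state is $\rho\eta_\xi(t)+O(\rho^2)$. Along arcs,

$$
\frac d{dt}p^Ty=\sigma^Tv+\tfrac12y^TWy+O(|y|^3).\tag{5}
$$

We thus arrive at a good sequence $(1,y_\nu)$ with

$$
\rho^{-2}\kappa(y_\nu)\le\tfrac12\Omega_0(\xi)+\tfrac12\sum_{\tau_\alpha\notin\mathcal J}q_\alpha\xi_\alpha^2+\frac{C|\xi|^2}{N}+o(1).
$$

By (D2), the left side has nonnegative lower limit. Let $\nu\to\infty$ and then $N\to\infty$. ∎

## 4. Exact test functions. Riccati approach

We call $S$ *uniformly twice differentiable* if

$$
S(t,y)=S(t,0)+\pi(t)^Ty+\tfrac12y^TQ(t)y+o(|y|^2)
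$$

uniformly in $t$, with $Q$ bounded. No continuity in $t$ is required.

A test function is *strict* if, for some $\gamma>0$, the quantity $S(t,y(t))-\gamma\int^t|y|^2$ is nondecreasing along arcs in the tube. A strict exact test function certifies $\kappa(y(1))\ge\gamma\|y\|_2^2$.

**THEOREM 4.1** *(a) If some tube carries an exact, uniformly twice differentiable test function, then $\Omega_0\succeq0$.*

*(b) The following are equivalent:*

1. *Some tube carries a strict, exact, uniformly twice differentiable test function.*
2. *Some tube carries a strict exact test function $p^Ty+\frac12y^TQ(t)y$ with Lipschitz continuous $Q$.*
3. *$\Omega_0(\xi)>0$ whenever $\eta_\xi\not\equiv0$.*

The construction uses two devices from Section 5 of Felgenhauer (2005): $Q$ annihilates the switching directions, and its increase is delayed until after the switch.

**LEMMA 4.1** *Let $T\in(0,1]$ not be an instant. Let $\hat K$ and $\hat W(t)$ be symmetric, with $\hat W$ bounded and measurable. Suppose that*

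$$
\eta_\xi(T)^T\hat K\eta_\xi(T)+\int_0^T\eta_\xi^T\hat W\eta_\xi\,dt>0
$$

*whenever $\eta_\xi\not\equiv0$ on $[0,T]$. Then there are $\gamma>0$ and a symmetric Lipschitz function $Q$ on $[0,T]$ with*

$$
\dot Q+\hat W\succeq\gamma I,\qquad Q(T)=\hat K-\gamma I,\qquad |QD_i|\le C|\sigma_i|\quad(i=1,\dots,m).
$$

*Proof.* The functions $\eta_\xi$ form a finite-dimensional space. The hypothesis therefore persists for $\hat K-\gamma I$ and $\hat W-\gamma I$ with small $\gamma$. Define $y^T\hat Q(t)y$ as the minimum of

$$
\zeta(T)^T(\hat K-\gamma I)\zeta(T)+\int_t^T\zeta^T(\hat W-\gamma I)\zeta\,ds
$$

over all $\zeta=y+\eta_\xi$ with $\xi_\alpha=0$ for $\tau_\alpha<t$. The part that is quadratic in $\eta_\xi$ is positive definite. Hence the minimum exists and is a quadratic form in $y$.

Between instants, $\hat Q$ has derivative $\gamma I-\hat W$. At $t_j$ it is left continuous, and its jump $[\hat Q]^j$ is positive semidefinite, since the set of competitors shrinks. At $t=\tau_\alpha$ the minimum is invariant under translation of $y$ along $b_\alpha$. Thus $\hat Q(\tau_\alpha)b_\alpha=0$.

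On short intervals $(t_j,t_j+h]$ put $Q=\hat Q-(1-(t-t_j)/h)[\hat Q]^j$. Elsewhere put $Q=\hat Q$. Then $Q$ is Lipschitz and has the first two properties. The third holds because $QD_i$ vanishes at the zeros of $\sigma_i$, which are simple. ∎

We shall repeatedly use that, along arcs,

$$
\frac d{dt}\Big(\pi^Ty+\tfrac12y^TQy\Big)=\sum_i(\pi+Qy)^TD_iv_i+\tfrac12y^T(\dot Q+W_\pi)y+O(|y|^3).\tag{6}
$$

*Proof of Theorem 4.1.* (a) By (3), $S(t,0)=0$ and $\pi(t)=p$. For $\eta\in E_l$ and bounded $w$ it follows that

$$
S(t,\rho\eta+\rho^2w)=\rho^2\big(p^Tw+\tfrac12\eta^TQ(t)\eta\big)+o(\rho^2)
$$

uniformly in $t$. Hence (4) holds at all instants with $S_\nu=S$, and Theorem 3.1 applies.

(b) Clearly 2 implies 1. Assume 1. Add the state equation $\dot y_{n+1}=-\gamma|y|^2$, and add $y_{n+1}$ to both $\kappa$ and $S$. The new problem again has the form (1). Part (a) gives $\Omega_0(\xi)\ge2\gamma\|\eta_\xi\|_2^2$, which proves 3.

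Assume 3, and apply Lemma 4.1 with $T=1$, $\hat K=K$, $\hat W=W$. By (6), the function in 2 satisfies

$$
\dot S\ge(1-C|y|)\sigma^Tv+(\gamma/2-C|y|)|y|^2,\qquad \kappa(y)-S(1,y)\ge(\gamma/2-C|y|)|y|^2.
$$

It is therefore a strict exact test function in a thin tube. ∎

**REMARK 4.1** In the coordinates (1), the hypotheses of Theorem 5.1 in Felgenhauer (2005) read

$$
\int_{t_j}^{t_{j+1}}W\,dt\succ0\quad(1\le j<l),\qquad K+\int_{t_l}^1W\,dt\succ0.
$$

They imply condition 3, which in turn implies $\Omega\succ0$. Example 8.2 shows that the last implication cannot be reversed, whatever the multiplicity. By Theorem 4.1, no change in the number, position or size of the jumps of $Q$ takes the method beyond $\Omega_0\succeq0$. This settles the comparison with the test $\Omega\succ0$ for multiple switches.

## 5. Polynomial test functions. Lower bounds

**THEOREM 5.1** *Let Assumption 2.2 hold, and fix any tube. There is $c>0$ such that, for all $d\ge1$:*

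*(a) if $\Omega_0$ takes a negative value, then $\Delta_d\ge cd^{-4}$;*

*(b) if $\Omega_1$ takes a negative value, then $\Delta_d\ge cd^{-2}$.*

No bound on the coefficients of the test functions is assumed. We obtain one from (3) by parametrizing part of the reachable set polynomially.

**LEMMA 5.1** *Under Assumption 2.2 there are a basis $e_1,\dots,e_n$ and constants $M,c>0$ with the following property. Let $0<s\le c$, $\eta\in\mathcal C_j$, $|\eta|\le c$ and $\omega\in[0,c]^n$. Then the point*

$$
\Theta=\eta+\sum_{i=1}^n(\omega_i+\mu)e_i,\qquad \mu=M(|\eta|^2+s^2)+\sum_{i=1}^n\omega_i,\tag{7}
$$

*is reached at time $t_j-s$ by an admissible arc in the tube.*

*Proof.* Choose $n$ independent columns of $D$ at times in $(0,t_1)$. For each of them let $v^i$ equal $-u^0/n$ in the corresponding component on a short interval around that time, and zero otherwise. The vectors $e_i=\int Dv^i\,dt$ form a basis. The variation $\sum\omega_i'v^i$ is feasible for $\omega'\in[0,1]^n$.

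The cone $\mathcal C_j$ is finitely generated. Hence $\eta=\sum_{\tau_\alpha\le t_j}\xi_\alpha b_\alpha$ with $|\xi|\le C|\eta|$ and with $\xi_\alpha\ge0$ for $\tau_\alpha=t_j$. Combine three variations:

- apply $\sum\omega_i'v^i$;
- for $\tau_\alpha<t_j$, move the switch to $\tau_\alpha-\xi_\alpha$;
- for $\tau_\alpha=t_j$, apply $v_{i(\alpha)}=[u]_\alpha$ on $[t_j-s-\xi_\alpha,t_j-s]$.

The state at time $t_j-s$ is $\eta+\sum(\omega_i'+R_i(\omega'))e_i$, where $R$ is continuous and

$$
|R_i(\omega')|\le C_1(|\eta|^2+s^2+|\omega'|^2).
$$

Take $M=2C_1$. On the cube $\prod_i[\omega_i,\omega_i+2\mu]$ we have $|R_i|\le\mu/2+9nC_1\mu^2\le\mu$ if $c$ is small. The map $\omega'\mapsto(\omega_i+\mu-R_i(\omega'))_i$ therefore sends this cube into itself. A fixed point, which exists by Brouwer's theorem, gives the required arc. ∎

The next lemma is a weighted form of a classical estimate of Bernstein type.

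**LEMMA 5.2** *Let $0<h\le\min\{1/d,c/2\}$. Let $P$ be a complex polynomial of degree at most $4d$ with $|P(s)|\le(1+|s|/h)^4$ on $[-c,c]$. Then $|P(z)|\le C$ for all complex $|z|\le h$, where $C$ depends only on $c$.*

*Proof.* The function

$$
P(c\sin\vartheta)\,e^{4\mathrm id\vartheta}\,(1-\mathrm ic\vartheta/h)^{-4}
$$

is holomorphic and bounded in the upper half-plane. Its modulus is at most $4$ on the real axis, and hence in the half-plane by the Phragmén–Lindelöf principle. The lower half-plane is treated symmetrically. Every $|z|\le h$ equals $c\sin\vartheta$ for some $|\vartheta|\le2h/c$. Thus $|P(z)|\le4\cdot3^4e^{8/c}$. ∎

*Proof of Theorem 5.1.* In case (a), let $h=d^{-2}$ and let $\mathcal J$ consist of all instants. In case (b), let $h=d^{-1}$ and let $\mathcal J$ consist of the two-sided instants.

Suppose that the bound fails. Since $\Delta_d$ is nonincreasing, there are degrees $d=d_\nu\to\infty$ and corresponding test functions with $\Delta(S_\nu)=o(h^2)$. Choose $\rho=o(h)$ with $\Delta(S_\nu)=o(\rho^2)$. It suffices to prove (4), since Theorem 3.1 then contradicts the hypothesis.

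Fix $t_j\in\mathcal J$ and $\theta\in(0,1]$. Choose a basis of $E_j$ contained in $\mathcal C_j$, and let $z=(z_\iota)$ be the coordinates of $\eta$ in it. With $s=\theta\rho$ in (7), put

$$
F(z,\omega)=S_\nu(t_j-\theta\rho,\Theta).
$$

This is a polynomial of degree at most $2d$. By (3), Lemma 5.1 and $p^T\eta=0$,

$$
|F|\le C(\rho^2+|z|^2+|\omega|)\le Ch^2\prod_\iota(1+|z_\iota|/h)^2\prod_i(1+\omega_i/h^2).\tag{8}
$$

This holds for $\omega_i\in[0,c]$, with $z_\iota\in[0,c]$ in case (a) and $z_\iota\in[-c,c]$ in case (b).

Apply Lemma 5.2 to one variable after another:

- for $\omega_i$, substitute a square and use the scale $h$;
- for $z_\iota$ in case (a), substitute a square and use the scale $\sqrt h=1/d$;
- for $z_\iota$ in case (b), use the variable itself and the scale $h=1/d$.

We obtain $|F|\le Ch^2$ on the complex polydisc $|z_\iota|\le h$, $|\omega_i|\le h^2$.

Let $\tilde F(z,\omega)=\rho^{-2}F(\rho z,\rho^2\omega)$. Give each $z_\iota$ weight one and each $\omega_i$ weight two. By Cauchy's estimates, a monomial of weight $N$ in $\tilde F$ has a coefficient of modulus at most $C(\rho/h)^{N-2}$. The sum of the terms of weight at least three therefore tends to zero locally uniformly. By the first inequality in (8), $\tilde F$ is uniformly bounded on the unit cube of the positive orthant. Hence the finitely many remaining coefficients are bounded.

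After this rescaling, (7) reads $\Theta=\rho\eta+\rho^2w$, where $\omega$ is a fixed affine function of $w$ and $|\eta|^2$. Every subsequence thus has a further subsequence along which

$$
\rho^{-2}S_\nu(t_j-\theta\rho,\rho\eta+\rho^2w)\longrightarrow a_0+a_1(\eta)+a_2(\eta)+\pi^Tw
$$

locally uniformly on $E_j\times\mathbb R^n$. Here $a_0$ is a constant, $a_1$ a linear form and $a_2$ a quadratic form.

By (3), $a_0\ge0$ and the limit is at most $p^Tw+C|\eta|^2$. This forces $a_0=0$ and $a_1=0$. Every such limit is therefore multiplied by $\lambda^2$ under $(\eta,w)\mapsto(\lambda\eta,\lambda^2w)$. This proves (4). ∎

## 6. Upper bounds. Order four

**THEOREM 6.1** *Let Assumption 2.3 hold and let $\Omega_1\succ0$. Then $\Delta_d\le Cd^{-4}$ in every sufficiently thin tube.*

At a one-sided instant, the shift of a switch is recorded by a function of the state that is nonnegative on the reachable set. The proof exploits the fact that polynomials resolve the scale $d^{-2}$ at the end of an interval.

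Let $\mathcal A=\{\alpha:\tau_\alpha\le t_r\}$. Choose $\mu\in(0,1)$ and $\bar a>1$ such that

$$
\Omega_0(\xi)+\mu\sum_{\alpha\in\mathcal A}q_\alpha\xi_\alpha^2\ \text{ is positive definite},\qquad \mu\bar a^4<1.\tag{9}
$$

Put $\Lambda=\sigma^Tv+|y|^2$. For a fixed $\alpha\in\mathcal A$ write $s=t-\tau_\alpha$ and $i=i(\alpha)$. Given a small $h_0>0$, let $\hat v=|v_i|/2$ for $|s|\le h_0$, and $\hat v=0$ otherwise. Then

$$
0\le\hat v\le1,\qquad q_\alpha|s|\hat v\le\bar a\,\sigma_iv_i.\tag{10}
$$

**LEMMA 6.1** *For each $\alpha\in\mathcal A$ there is a function $\chi=\pi_\alpha^Ty+\frac12y^TR(t)y$, with $R$ Lipschitz and $\pi_\alpha^Tb_\beta=\delta_{\alpha\beta}$ for $\beta\in\mathcal A$, that has the following property. If $h_0$ is small, then along arcs in a thin tube and for $s\le h_0$,*

$$
\dot\chi=-\operatorname{sign}(s)\,a\hat v+\varrho,\qquad 0\le a\le\bar a,\quad 0\le\varrho\le C\Lambda.
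$$

*Proof.* Fix $T$ slightly larger than $t_r$. Choose $\zeta$ with $\zeta^Tb_\beta=\delta_{\alpha\beta}$ for $\beta\in\mathcal A$. Choose a small $h_1>0$ such that $[u]_\alpha\zeta^TD_i\ge1/2$ for $|s|\le h_1$.

The function $\zeta^TD_\iota$ vanishes at every zero of $\sigma_\iota$ in $[0,T]$, except at the switch $\alpha$. Hence, for large $M$,

$$
|\zeta^TD_\iota|\le(M-1)|\sigma_\iota|\quad\text{on }[0,T],\quad\text{unless }\iota=i\text{ and }|s|\le h_1.\tag{11}
$$

Put $\pi_\alpha=\zeta+Mp$. By independence, $\eta_\xi(T)\ne0$ whenever $\eta_\xi\not\equiv0$ on $[0,T]$. Lemma 4.1 therefore applies with $\hat W=W_{\pi_\alpha}$ and with $\hat K$ a large multiple of $I$. Let $R$ be the resulting matrix function.

Consider (6) in a thin tube. Each control term covered by (11) lies in $[0,C\sigma_\iota v_\iota]$. The terms without $v$ have a sum in $[0,C|y|^2]$. For $|s|\le h_1$ the remaining term is

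$$
-\operatorname{sign}(s)\,a|v_i|/2,\qquad a=[u]_\alpha(\pi_\alpha+Ry)^TD_i=1+O(|s|+|y|).
$$

Thus $0\le a\le\bar a$ for $|s|\le h_0$.

For $-h_1\le s<-h_0$ we have $[u]_\alpha\sigma_i\ge0$, so $a\ge1/2-C|y|\ge0$. There $|\sigma_i|$ is bounded away from zero. The term then lies in $[0,C\sigma_iv_i]$ and can be included in $\varrho$. ∎

Fix one $h_0$ for all $\alpha\in\mathcal A$. We take it so small that $\bar ah_0\le1/2$ and that the intervals $[t_j-h_0,t_j+h_0]$ are disjoint and lie in $(0,1)$.

Let $N\ge2$, $\delta=N^{-2}$, and let $T_N$ be the Chebyshev polynomial. We use the algebraic form of the Jackson kernel (see DeVore and Lorentz, 1993),

$$
\varphi(z)=\Big(\frac{1-T_N(1-2z)}{2N^2z}\Big)^2,\qquad \varphi(\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^4.
$$

It has degree $2N-2$ and satisfies

$$
0\le\varphi\le\min\{1,\delta^2/z^2\}\ \text{ on }[0,1],\qquad \varphi\ge(2/\pi)^4\ \text{ on }[0,\delta].\tag{12}
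$$

All derivatives of $T_N$ at $1$ are nonnegative, with $T_N'(1)=N^2$ and $T_N''(1)=N^2(N^2-1)/3$. Therefore $\varphi(z)\ge(1+|z|/(4\delta))^2$ for $z\le0$.

Put $U(z)=\int_z^1\varphi$ and $P(z)=\int_0^z(1-\varphi)$. On $[-1,1]$ these bounds give

$$
\begin{gathered}
U'\le0,\qquad U(0)\le2\delta,\qquad U(z)\ge z_-\Big(1+\frac{z_-^2}{48\delta^2}\Big),\\
P'\le1,\qquad P(0)=0,\qquad P(z)\ge\max\{0,\,z_+-2\delta\}.
\end{gathered}\tag{13}
$$

**LEMMA 6.2** *Let $\alpha\in\mathcal A$ and $0<h<h_0$. There is a polynomial $Z_\alpha(t,\cdot)$ of degree at most $4N$, with Lipschitz coefficients, that vanishes for $s\ge h_0$ and satisfies $Z_\alpha(0,0)\ge-C\delta^2$. Along arcs in a thin tube,*

$$
\dot Z_\alpha\ge-\bar a^3|s|\hat v+\frac{\chi^2}{2h_0}\mathbf 1_{(0,h_0)}(s)-Ch\Lambda.\tag{14}
$$

*The tube does not depend on $N$, and $C$ depends on neither $N$ nor $h$.*

*Proof.* Put $c_1=\bar a^2-\bar a$, and take the tube so thin that $|\chi|\le\min\{c_1h,1/2\}$. Let $z=\chi+\bar as_+$. For $s\le h_0$ we have $|z|\le1$, and $\dot z\ge0$ by Lemma 6.1. With

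$$
\lambda(s)=\int_s^{h_0}\Big(1+\frac{c_1^2s'^2}{48\delta^2}\Big)^{-1}ds',
$$

define

$$
Z_\alpha=\begin{cases}
-\frac12(1-s/h_0)\chi^2-\bar a\lambda(s)U(z),&0\le s\le h_0,\\[1ex]
-\frac12\chi^2-\bar a\Big[\lambda(0)U(z)+\min\{|s|,h\}P(z)+\displaystyle\int_s^0(2\delta-c_1|s'|)_+\,ds'\Big],&s\le0.
\end{cases}
$$

The two pieces agree at $s=0$, and the first vanishes at $s=h_0$. Since $\lambda(0)\le C\delta$ and $U(0)\le2\delta$, we have $Z_\alpha(0,0)\ge-C\delta^2$.

It remains to check (14). Differentiating $U(z)$ always contributes a nonnegative term, which we drop.

*Case $0<s<h_0$.* Since $\chi_-\le z_-+\bar as$,

$$
\dot Z_\alpha\ge\frac{\chi^2}{2h_0}-\bar a(z_-+\bar as)\hat v-\bar a\lambda'(s)U(z)-|\chi|\varrho.
$$

If $z_->c_1s$, then $-\lambda'(s)U(z)\ge z_-$ by (13). In all cases, therefore, $z_-\hat v\le c_1s\hat v-\lambda'(s)U(z)$. As $\bar a(c_1+\bar a)=\bar a^3$, this gives (14).

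*Case $-h<s<0$.* Here $z=\chi$. Using $P'\le1$ and $\dot z\ge0$, we get

$$
\dot Z_\alpha\ge\bar a\big[P(z)-z_+\hat v+(2\delta-c_1|s|)_+\big]-\bar a^2|s|\hat v-(|z|+\bar ah)\varrho.
$$

By (13), $P(z)-z_+\hat v\ge-2\delta\hat v$. Also $(2\delta-c_1|s|)_+\ge(2\delta-c_1|s|)\hat v$. The bracket is thus at least $-c_1|s|\hat v$, and (14) follows.

*Case $s<-h$.* Now

$$
\dot Z_\alpha\ge-(|z|+\bar ah)\dot z\ge-\bar a^2h(\bar a\hat v+\varrho)\ge-\bar a^3|s|\hat v-Ch\Lambda.\qquad∎
$$

*Proof of Theorem 6.1.* On $(\tau_\alpha,\tau_\alpha+h_0)$ we have $\pi_\alpha^T\eta_\xi=\xi_\alpha$. By (9), Lemma 4.1 therefore applies with $T=1$, $\hat K=K$ and

$$
\hat W=W+\sum_{\alpha\in\mathcal A}\frac{\mu q_\alpha}{h_0}\mathbf 1_{(\tau_\alpha,\tau_\alpha+h_0)}\,\pi_\alpha\pi_\alpha^T.
$$

The resulting $Q$ and $\gamma$ do not depend on $h$ or $N$. Put

$$
S=p^Ty+\tfrac12y^TQy+\mu\sum_{\alpha\in\mathcal A}q_\alpha Z_\alpha.
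$$

The terms added to $W$ are compensated by the middle term of (14), because $\chi^2-(\pi_\alpha^Ty)^2=O(|y|^3)$. Windows belonging to the same control component are disjoint. Hence (6), (10) and (14) yield

$$
\dot S\ge(1-\mu\bar a^4)\sigma^Tv+\tfrac\gamma2|y|^2-C(h+\epsilon)\Lambda.
$$

Choose first $h$ and then $\epsilon$ small, both independently of $N$. Then (D1) holds. Condition (D2) follows from $Q(1)=K-\gamma I$. The degree of $S$ is at most $4N$, and $\Delta(S)\le CN^{-4}$. ∎

## 7. Upper bounds. Order two

**THEOREM 7.1** *If $\Omega\succ0$, then $\Delta_d\le Cd^{-2}$ in every sufficiently thin tube.*

We first need quadratic growth. Results of this type are known (compare Sarychev, 1997, and Christof and Wachsmuth, 2018), and we include a proof for completeness. It uses Lemmas 4.1 and 4.3 of Felgenhauer (2005): admissible arcs in a fixed tube satisfy

$$
\|y\|_\infty\le C\|v\|_1,\qquad \int_0^1\sigma^Tv\,dt\ge c\|v\|_1^2.\tag{15}
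$$

**LEMMA 7.1** *If $\Omega\succ0$, then $\kappa(y(1))\ge c\|v\|_1^2$ for all admissible arcs in some tube $|y|\le\epsilon_0$.*

*Proof.* By (1) and (5),

$$
\kappa(y(1))=\int_0^1\sigma^Tv\,dt+\tfrac12y(1)^TKy(1)+\tfrac12\int_0^1y^TWy\,dt+O(\|y\|_\infty^3).\tag{16}
$$

Suppose that a sequence of admissible arcs has $\|y\|_\infty\to0$, $\rho=\|v\|_1>0$ and $\kappa(y(1))\le o(\rho^2)$. Then (15) and (16) give $\rho\to0$ and $\int\sigma^Tv\,dt=O(\rho^2)$. Outside the $\sqrt\rho$-neighbourhoods of the zeros of $\sigma_i$, the integral of $|v_i|$ is therefore $O(\rho^{3/2})$.

Along a subsequence, $\rho^{-1}\int_{|t-\tau_\alpha|<\sqrt\rho}v_i\,dt\to[u]_\alpha\xi_\alpha$ for some $\xi$. Then $y/\rho\to\eta_\xi$ boundedly, except at the instants.

The function $v_i$ has opposite signs on the two sides of $\tau_\alpha$, so one side carries a mass of at least $2|\xi_\alpha|\rho+o(\rho)$. Since $|v_i|\le2$, this mass contributes at least $\frac12q_\alpha\xi_\alpha^2\rho^2+o(\rho^2)$ to $\int\sigma^Tv\,dt$. Hence $\Omega(\xi)\le0$ and $\xi=0$. Now (16) gives $\int\sigma^Tv\,dt=o(\rho^2)$, contrary to (15). ∎

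The proof of the theorem smooths a value function. This is a standard device for Bellman inequalities; see, for example, Krylov (2000). We use a polynomial kernel that contracts in time, which gives the main error term a favourable sign.

*Proof of Theorem 7.1.* Multiply $g$ and $\kappa$ by a smooth, compactly supported cutoff that equals one for $|y|\le\epsilon_0$. Let $\ell\ge0$ be smooth and compactly supported, zero for $|y|\le\epsilon_0/4$, and large for $\epsilon_0/2\le|y|\le\epsilon_0$. For the arc starting at $(t,y)$ put

$$
\mathcal I(t,y,v)=\kappa(y(1))+\int_t^1\ell(y(s))\,ds,\qquad V(t,y)=\inf_v\mathcal I(t,y,v).
$$

Velocities are bounded, so an arc that crosses the annulus pays a large penalty. By Lemma 7.1, $\mathcal I(0,0,v)\ge c\|v\|_1^2$ for every feasible $v$.

The adjoint equation shows that $\nabla_y\mathcal I$ is bounded and Lipschitz in $y$, uniformly in $t$ and $v$. It also gives $|\nabla_y\mathcal I(0,0,v)-p|\le C\|v\|_1$. Consequently,

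$$
V(0,y)\ge\inf_v\big(c\|v\|_1^2-C|y|\,\|v\|_1\big)+p^Ty-C|y|^2\ge p^Ty-C|y|^2.\tag{17}
$$

The function $V$ is Lipschitz and vanishes outside some ball $|y|\le R_0$. It is semiconcave in $y$, that is, $\nabla_y^2V\preceq CI$ in the sense of measures. Dynamic programming gives

$$
V_t+\nabla V^T(g+Dv)\ge-\ell
$$

almost everywhere, for all feasible values of $v$.

Let $R=3(R_0+1)$ and $G(z)=c_N\varphi(|z|^2/R^2)^n$, normalized by $\int_{|z|\le R}G\,dz=1$. By (12), $c_N\le CN^n$. Since $4n>n+2$, it also follows that $\int_{|z|\le R}G|z|^2dz\le C\delta$. Define

$$
\hat S(t,y)=\int_{\mathbb R^n}G(z)\,V(t,y+e^{-t}z)\,dz.
$$

The substitution $y'=y+e^{-t}z$ shows that $\hat S$ is a polynomial in $y$ of degree at most $4nN$, with Lipschitz coefficients. For $|y|\le\epsilon\le\min\{1,\epsilon_0/4\}$ only $|z|\le R$ contributes, and $\ell(y')\le C|z|^2$. Expanding $g(t,y')$ about $y$, we find for almost every $t$

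$$
\hat S_t+\nabla\hat S^T(g+Dv)\ge-e^{-t}\int_{|z|\le R}G(z)\,\nabla V(t,y')^TAz\,dz-C\delta,\tag{18}
$$

where $A=I+\nabla_yg(t,y)$. In a thin tube, $A+A^T\succeq0$.

The kernel is radial. Put $\tilde G(z)=\int_{|z|}^RG(s)s\,ds$ for $|z|\le R$, and $\tilde G=0$ outside. Then $\tilde G\ge0$, and on the ball

$$
\nabla\tilde G=-zG,\qquad \int\tilde G\,dz=\frac1n\int G|z|^2dz\le C\delta.
$$

Integration by parts turns the integral term in (18) into $-e^{-2t}\int\tilde G\operatorname{tr}(A\nabla_y^2V)$. By semiconcavity, this is at least $-C\delta$.

Since $G$ is even, $\hat S(1,y)\le\kappa(y)+C\delta$, and (17) gives $\hat S(0,0)\ge-C\delta$. For large $C$, the function $S=\hat S+C\delta(t-2)$ is therefore a test function with gap $O(N^{-2})$. ∎

## 8. Classification and examples

Theorems 4.1, 5.1, 6.1 and 7.1 combine as follows.

**THEOREM 8.1** *Let Assumptions 2.1–2.3 hold and let $\Omega\succ0$. In every sufficiently thin tube:*

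*(a) if $\Omega_0\succ0$, then $\Delta_d=0$ for all $d\ge2$;*

*(b) if $\Omega_0$ takes a negative value and $\Omega_1\succ0$, then $\Delta_d\asymp d^{-4}$;*

*(c) if $\Omega_1$ takes a negative value, then $\Delta_d\asymp d^{-2}$.*

These cases are exhaustive unless $\Omega_0$ or $\Omega_1$ is positive semidefinite and singular.

**EXAMPLE 8.1** For an integer $L\ge1$ consider

$$
\min\ x_2(1)-\tfrac12x_1(1)^2,\qquad \dot x_1=u,\quad \dot x_2=u\cos L\pi t,\quad x(0)=0,\quad |u|\le1.
$$

The control $u^0=-\operatorname{sign}\cos L\pi t$ gives $x_1^0(1)=0$. It is therefore extremal, with $p=(0,1)^T$ and $\sigma=\cos L\pi t$. We have $q_\alpha=2\pi L$ and $b_\alpha=\pm(2,0)^T$ with alternating signs. Assumptions 2.1–2.3 hold with $r=1$, and

$$
\Omega_0(\xi)=-4(\xi_1-\xi_2+\cdots)^2,\qquad \Omega(\xi)\ge(2\pi-4)L|\xi|^2.
$$

For $L=1$ we have $\Omega_1=\Omega$, so $\Delta_d\asymp d^{-4}$. For $L\ge2$ we have $\Omega_1(0,1,0,\dots)=-4$, so $\Delta_d\asymp d^{-2}$. For $L=1$ and the cost $x_2(1)+\frac12x_1(1)^2$, case (a) occurs.

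**EXAMPLE 8.2** Take $m$ independent copies of the first problem of Example 8.1 with $L=1$, and add their costs. The extremal has one switch of multiplicity $m$, with

$$
\Omega_0(\xi)=-4|\xi|^2,\qquad \Omega_1(\xi)=\Omega(\xi)=(2\pi-4)|\xi|^2.
$$

By Lemma 7.1 it is a strict strong local minimizer. It has no exact, uniformly twice differentiable test function, and $\Delta_d\asymp d^{-4}$.

**EXAMPLE 8.3** One double switch can already force the slower rate. Let

$$
\dot x_1=u_1-u_2,\qquad \dot x_2=(u_1+u_2)\cos\pi t,\qquad x(0)=0,\qquad k=x_2-\tfrac14x_1^2,
$$

and $u_1^0=u_2^0=-\operatorname{sign}\cos\pi t$. Here $b_1=-b_2$, so the only instant is two-sided. Thus $\Omega_1(\xi)=-2(\xi_1-\xi_2)^2$, while $\Omega(\xi)\ge(2\pi-4)|\xi|^2$. Assumption 2.2 holds, and Theorems 5.1 and 7.1 do not need the rank condition. They give $\Delta_d\asymp d^{-2}$.

*Conclusion:* Exact test functions that are uniformly twice differentiable in the state cannot use the slope terms of the switching-time Hessian, however they depend on time. When these terms are needed, polynomials recover them only approximately. Under the assumptions of Theorem 8.1, the error has order $d^{-4}$ if the slopes at one-sided instants make the form positive definite, and order $d^{-2}$ if they leave a negative direction. The lower bounds apply in particular to sum-of-squares certificates on any state set containing a tube, with any subdivision of the time interval.

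Two cases remain open. One is the semidefinite borderline. The other is case (b) without the rank condition, where Theorems 5.1 and 7.1 give only $cd^{-4}\le\Delta_d\le Cd^{-2}$.
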